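\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the Least Multiplier and Constraint Qualifications\\ of a Nonconvex Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Wei and Yao on an inequality given by a proper lower semicontinuous function on a Banach space. The theorem characterizes the extended Clarke strong basic constraint qualification (strong BCQ) by the extended Clarke BCQ and the distance from the origin to an end set. All three conditions are read off one positively homogeneous function, the least multiplier of a normal vector. The proof uses only that normal cones are closed convex cones. It also yields the other end set characterizations of Wei and Yao, with their Lipschitz, singular subdifferential and boundedness assumptions removed.
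\end{abstract}

\section{Introduction}

Constraint qualifications allow the normal vectors of a feasible set to be expressed through the function that defines the set. For a continuous convex inequality $\phi(x)\le 0$, the basic constraint qualification (BCQ) asks that every normal vector be a nonnegative multiple of a subgradient. The strong BCQ asks further that the multipliers can be kept bounded for unit normal vectors. Zheng and Ng \cite{ZN} introduced the latter condition to characterize metric regularity, and they treated lower semicontinuous convex functions by adding the singular subdifferential. Hu \cite{H} then showed that the gap between the two conditions is measured by the distance from the origin to the end set of the subdifferential.

Huang, He and Wei \cite{HHW} studied an analogue of Hu's result for nonconvex generalized equations. Subsequently Wei and Yao \cite{WY} extended Hu's result to an arbitrary proper lower semicontinuous function, using Clarke normal cones and subdifferentials. Their main theorem \cite[Theorem 3.5]{WY} contains their result for locally Lipschitz functions \cite[Theorem 3.1]{WY}. Its proof rests on a four-part proposition about singular subdifferentials and on Hu's lemmas about end sets, and each of the two implications is split into several cases. A Fr\'echet version \cite[Theorem 4.1]{WY} is proved separately, for bounded subdifferentials.

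End sets have also been studied by means of gauges. Meng, Roshchina and Yang \cite{MRY} related the distance from the origin to the end set of a convex set to the relative continuity of its gauge at the origin. Li, Meng and Yang \cite[Lemma 2.2]{LMY} recorded that the end set of a compact convex subset of $\mathbb{R}^n$ containing the origin is the set where its gauge equals one.

Our aim is a simpler proof of \cite[Theorem 3.5]{WY} in its full generality. We borrow the gauge description of the end set just mentioned. We also use the classical device of viewing a convex set and its recession cone as two slices of one cone (cf. \cite[Section 8]{R}, and \cite[Theorem 8.9]{RW} for subdifferentials). Our contribution is to obtain the relevant gauge directly from the normal cone to the epigraph, as a least multiplier. The singular subdifferential then corresponds to the multiplier zero and needs no theory of its own, and both sides of the theorem become the same homogeneous inequality. No result of the works above is assumed in our proofs.

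The paper is arranged as follows. Section 2 fixes the notation. Section 3 proves the main theorem and derives the other Clarke characterizations from it. Section 4 treats the Fr\'echet case, and Section 5 concludes.

\section{Preliminaries}

Let $X$ be a real Banach space, and let $B_{X^*}$ be the closed unit ball of its dual $X^*$. All closures are taken in the norm topology, and all cones contain the origin. We put $\inf\emptyset:=+\infty$ and $d(0,C):=\inf\{\|z\|:z\in C\}$.

Let $A$ be a closed subset of $X$ and $a\in A$. The Clarke tangent cone $T_c(A,a)$ consists of the vectors $v$ such that, whenever $a_n\to a$ in $A$ and $t_n\to0^+$, there are $v_n\to v$ with $a_n+t_nv_n\in A$. The Clarke and Fr\'echet normal cones are
\begin{align*}
N_c(A,a)&:=\{x^*\in X^*:\langle x^*,v\rangle\le0\ \ \forall v\in T_c(A,a)\},\\
\hat N(A,a)&:=\Big\{x^*\in X^*:\limsup_{A\ni x\to a}\frac{\langle x^*,x-a\rangle}{\|x-a\|}\le0\Big\}.
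\end{align*}
Both are closed convex cones. Indeed, the first is a polar cone. The second is the zero set of the positive part of the displayed upper limit, and this positive part is sublinear and $1$-Lipschitz in $x^*$.

Let $\phi:X\to\mathbb{R}\cup\{+\infty\}$ be proper and lower semicontinuous, with epigraph ${\rm epi}(\phi)$. At a point $x$ where $\phi$ is finite, its Clarke, Clarke singular and Fr\'echet subdifferentials are
\begin{align*}
\partial_c\phi(x)&:=\{x^*:(x^*,-1)\in N_c({\rm epi}(\phi),(x,\phi(x)))\},\\
\partial_c^\infty\phi(x)&:=\{x^*:(x^*,0)\in N_c({\rm epi}(\phi),(x,\phi(x)))\},\\
\hat\partial\phi(x)&:=\{x^*:(x^*,-1)\in\hat N({\rm epi}(\phi),(x,\phi(x)))\}.
\end{align*}

For $C\subset X^*$ and an interval $I=[0,r]$ with $r>0$ or $I=[0,+\infty)$, we write
\[
IC:=\{0\}\cup\{tz:t\in I,\ z\in C\}.
\]
Thus $I\emptyset=\{0\}$, as in \cite{WY}. Following Hu \cite{H}, the end set of $C$ is
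\begin{equation}\label{end}
E[C]:=\{z\in\overline{[0,1]C}:\ tz\notin\overline{[0,1]C}\ \ \forall t>1\}.
\end{equation}

\section{Strong BCQ by Clarke normal cone and subdifferential}

From now on $\phi:X\to\mathbb{R}\cup\{+\infty\}$ is any proper lower semicontinuous function, $S:=\{x\in X:\phi(x)\le0\}$, and ${\rm bd}(S)$ is the boundary of $S$.

\subsection{Constraint qualifications with the singular subdifferential}

The following is the main theorem of Wei and Yao \cite[Theorem 3.5]{WY}.

\begin{theorem}\label{main}
Let $\bar x\in{\rm bd}(S)$ satisfy $\phi(\bar x)=0$, and let $\tau>0$. The extended Clarke $\tau$-strong BCQ
\begin{equation}\label{strong}
N_c(S,\bar x)\cap B_{X^*}\subset[0,\tau]\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x)
\end{equation}
holds if and only if the extended Clarke BCQ
\begin{equation}\label{bcq}
N_c(S,\bar x)\subset[0,+\infty)\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x)
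\end{equation}
holds and
\begin{equation}\label{dist}
d\big(0,E\big[([0,1]\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x))\cap N_c(S,\bar x)\big]\big)\ge\frac1\tau .
\end{equation}
\end{theorem}

\begin{proof}
Write $N:=N_c(S,\bar x)$, $K:=N_c({\rm epi}(\phi),(\bar x,0))$ and $K_t:=\{x^*:(x^*,-t)\in K\}$, so that $K_1=\partial_c\phi(\bar x)$ and $K_0=\partial_c^\infty\phi(\bar x)$. Define the \emph{least multiplier} of $x^*\in X^*$ by
\[
\mu(x^*):=\inf\{t\ge0:x^*\in K_t\}\in[0,+\infty].
\]
Since $K$ is a closed cone, the infimum is attained when finite, $\mu(0)=0$, and $\mu(sx^*)=s\mu(x^*)$ for $s>0$. Since $K$ is a convex cone, $tK_1=K_t=K_t+K_0$ for $t>0$. Hence, for $I=[0,r]$ or $I=[0,+\infty)$,
\begin{equation}\label{level}
IK_1+K_0=(IK_1)\cup K_0=\bigcup_{t\in I}K_t=\{x^*:\mu(x^*)\in I\}.
\end{equation}

The end set in \eqref{dist} is therefore that of $D:=\{x^*\in N:\mu(x^*)\le1\}$, and $[0,1]D=D$ by homogeneity. Moreover $D$ is closed: if $x_n^*\in N\cap K_{t_n}$ with $t_n\in[0,1]$ and $x_n^*\to x^*$, then $x^*\in N\cap K_t$ for any cluster point $t$ of $(t_n)$. So \eqref{end} gives
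\begin{equation}\label{unit}
E[D]=\{x^*\in N:\mu(x^*)\le1<t\mu(x^*)\ \ \forall t>1\}=\{x^*\in N:\mu(x^*)=1\}.
\end{equation}

By \eqref{level} and homogeneity, \eqref{strong} says that every $x^*\in N$ satisfies
\begin{equation}\label{ineq}
\mu(x^*)\le\tau\|x^*\|.
\end{equation}
By \eqref{level}, condition \eqref{bcq} says that $N$ has no point with $\mu=+\infty$. By \eqref{unit}, condition \eqref{dist} says that \eqref{ineq} holds at the points of $N$ with $\mu=1$. These two conditions together amount to \eqref{ineq} on all of $N$, because \eqref{ineq} is trivial when $\mu(x^*)=0$ and is unchanged on replacing $x^*$ by $x^*/\mu(x^*)$ when $0<\mu(x^*)<+\infty$.
\end{proof}

\begin{remark}
The function $\mu$ is the gauge of $[0,1]K_1+K_0$, so \eqref{unit} is the counterpart of the identity in \cite[Lemma 2.2]{LMY}. Rescaling a normal vector onto the end set is also the idea behind the proofs in \cite{HHW,WY}. The saving comes from \eqref{level}, which holds whether $\partial_c\phi(\bar x)$ is empty, bounded or unbounded. It takes the place of \cite[Proposition 3.2]{WY}, and it makes the end set lemma \cite[Lemma 2.2]{WY} unnecessary. The proof in \cite{WY} gives separate arguments for an empty or zero subdifferential, for a zero coefficient of the subgradient, and for a ray that never leaves $D$. All that remains of them here is that \eqref{ineq} is trivial when $\mu(x^*)=0$.
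\end{remark}

We keep the notation $N,K,K_t,\mu,D$ for the rest of this section. The next statement is \cite[Corollary 3.4]{WY}, whose convex case is \cite[Theorem 4.1]{H}.

\begin{corollary}
In Theorem \ref{main}, suppose that $\partial_c\phi(\bar x)\subset N_c(S,\bar x)$. Then \eqref{strong} holds if and only if \eqref{bcq} holds and $d(0,E[\partial_c\phi(\bar x)])\ge1/\tau$.
\end{corollary}

\begin{proof}
We check that $E[D]=E[K_1]$. If $K_1=\emptyset$, both sets are empty by \eqref{unit} and \eqref{end}. Otherwise fix $y^*\in K_1$. Each $x^*\in K_0$ is the limit of $x^*+ty^*\in K_t=tK_1$ as $t\to0^+$, so \eqref{level} gives $D\subset\overline{[0,1]K_1}$. The opposite inclusion holds because $K_1\subset D$ and $D=[0,1]D$ is closed. Now apply \eqref{end}.
\end{proof}

\subsection{Constraint qualifications without the singular subdifferential}

The next equivalence was obtained in \cite[Theorem 3.1]{WY} for locally Lipschitz $\phi$, and in \cite[Theorem 3.6]{WY} under the assumption $\partial_c^\infty\phi(\bar x)=\{0\}$. Neither assumption is needed.

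\begin{theorem}\label{plain}
Let $\bar x\in{\rm bd}(S)$ satisfy $\phi(\bar x)=0$, and let $\tau>0$. The Clarke $\tau$-strong BCQ
\begin{equation}\label{pstrong}
N_c(S,\bar x)\cap B_{X^*}\subset[0,\tau]\partial_c\phi(\bar x)
\end{equation}
holds if and only if the Clarke BCQ
\begin{equation}\label{pbcq}
N_c(S,\bar x)\subset[0,+\infty)\partial_c\phi(\bar x)
\end{equation}
holds and $d(0,E[\partial_c\phi(\bar x)\cap N_c(S,\bar x)])\ge1/\tau$.
\end{theorem}

\begin{proof}
Both sides imply \eqref{pbcq}, so we assume it. Then \eqref{bcq} holds as well. Let $r>0$. A nonzero $x^*\in N\cap K_0$ lies in some $K_s$ with $s>0$ by \eqref{pbcq}. Since $K$ is convex, $x^*$ also lies in $K_{\min\{r,s\}}\subset[0,r]K_1$. Together with \eqref{level}, this gives
\[
([0,r]K_1+K_0)\cap N=([0,r]K_1)\cap N=[0,r](K_1\cap N),
\]
where the last equality holds because $N$ is a cone. Taking $r=\tau$ shows that \eqref{pstrong} is equivalent to \eqref{strong}. Taking $r=1$ shows that $E[D]=E[K_1\cap N]$. Theorem \ref{main} now gives the assertion.
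\end{proof}

\begin{remark}
A locally Lipschitz function $\phi:X\to\mathbb{R}$ vanishes on ${\rm bd}(S)$ by continuity. For such a function Theorem \ref{plain} thus applies at every boundary point, as in \cite[Theorem 3.1]{WY}.
\end{remark}

\section{Strong BCQ by Fr\'echet normal cone and subdifferential}

The same argument gives \cite[Theorem 4.1]{WY} without its assumption that $\hat\partial\phi(\bar x)$ is bounded.

\begin{theorem}\label{frechet}
Let $\bar x\in{\rm bd}(S)$ satisfy $\phi(\bar x)=0$, and let $\tau>0$. The Fr\'echet $\tau$-strong BCQ
\[
\hat N(S,\bar x)\cap B_{X^*}\subset[0,\tau]\hat\partial\phi(\bar x)
\]
holds if and only if the Fr\'echet BCQ $\hat N(S,\bar x)=[0,+\infty)\hat\partial\phi(\bar x)$ holds and $d(0,E[\hat\partial\phi(\bar x)])\ge1/\tau$.
\end{theorem}

\begin{proof}
The proofs of Theorems \ref{main} and \ref{plain} use only that $N\subset X^*$ and $K\subset X^*\times\mathbb{R}$ are closed convex cones. They therefore apply to $N:=\hat N(S,\bar x)$ and $K:=\hat N({\rm epi}(\phi),(\bar x,0))$, for which $K_1=\hat\partial\phi(\bar x)$. Restricting the upper limit that defines $K$ to the subset $S\times\{0\}$ of ${\rm epi}(\phi)$ shows that $K_1\subset N$. Hence $K_1\cap N=K_1$, and the inclusion $N\subset[0,+\infty)K_1$ is equivalent to equality. The conclusion of Theorem \ref{plain} for these cones is thus the assertion.
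\end{proof}

\begin{remark}
The assumptions that we removed do not follow from the strong BCQ. Take $X=\mathbb{R}$, $\bar x=0$, and the convex function given by $\phi(x)=x$ for $x\le0$ and $\phi(x)=+\infty$ for $x>0$. In both the Clarke and the Fr\'echet sense, $K_1=[1,+\infty)$ is unbounded and $K_0=N=[0,+\infty)$. Here $E[K_1]=\emptyset$, and the $\tau$-strong BCQ holds for every $\tau>0$.
\end{remark}

\section{Conclusion}

The end set characterization of the strong BCQ is a statement about the least multiplier $\mu$ on the normal cone to the solution set. The extended BCQ says that $\mu$ is finite, the extended $\tau$-strong BCQ says that $\mu\le\tau\|\cdot\|$, and the end set is where $\mu=1$. The theorem of Wei and Yao then follows from homogeneity. Their Lipschitz and Fr\'echet characterizations follow from the same argument, and they hold for every proper lower semicontinuous function.

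\end{document}
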